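\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of strong convergence for primal-dual dynamics
with Hessian-driven damping and variable mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Guo, He and Guo recently studied a Tikhonov regularized primal-dual system with variable mass and Hessian-driven damping. They proved that its trajectories converge strongly to the minimal norm solution of a linearly constrained convex problem, and they obtained rates for the primal-dual gap, the objective residual and the feasibility violation. This paper gives a short, self-contained proof of their whole theorem. To estimate the trajectory at time $T$, we center the energy at the regularized saddle point of time $T$ and keep that center fixed at all earlier times. The regularization path is then never differentiated, and the only error term is absorbed by completing a square. The same argument gives a sharper bound on the distance to the path under weaker hypotheses.

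\medskip
\noindent\textbf{Keywords} Convex optimization $\cdot$ Primal-dual dynamics $\cdot$ Tikhonov regularization $\cdot$ Strong convergence
\end{abstract}

\section{Introduction}

Throughout, $\X$ and $\Y$ are real Hilbert spaces, $f:\X\to\mathbb{R}$ is convex and of class $C^1$, $A:\X\to\Y$ is a bounded linear operator, and $b\in\Y$. The problem under study is
\begin{equation}\label{problem}
\min_{x\in\X}\ f(x)\qquad\text{s.t.}\quad Ax=b .
\end{equation}
For $c,p>0$ and $t\ge t_0>0$, its Lagrangian and regularized Lagrangian are
\[
\Lag(x,\lambda)=f(x)+\ip{\lambda}{Ax-b},\qquad
\Lag_t(x,\lambda)=\Lag(x,\lambda)+\frac{\eps(t)}{2}\big(\|x\|^2-\|\lambda\|^2\big),\qquad
\eps(t)=\frac{c}{t^p}.
\]

Several dynamical systems driven by $\Lag_t$ are known to select the minimal norm solution of problem \eqref{problem}. Battahi et al.\ \cite{BCR} proved this for a system with constant damping, of second order in $x$ and first order in $\lambda$. Zhu et al.\ \cite{ZHF} treated the slowly damped system
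\[
\left\{\begin{aligned}
&\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+t^s\nabla_x\Lag_t(x(t),\lambda(t))=0,\\
&\dot\lambda(t)-t^{q+s}\nabla_\lambda\Lag_t(x(t)+\theta t^q\dot x(t),\lambda(t))=0.
\end{aligned}\right.
\]
Sun et al.\ \cite{SGHG} added Hessian-driven damping and a variable mass, a device introduced for unconstrained problems by Castera et al.\ \cite{CAFO}. Their system is
\begin{equation}\label{dyn}
\left\{\begin{aligned}
&m(t)\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\gamma\frac{d}{dt}\nabla_x\Lag_t(x(t),\lambda(t))
+t^s\nabla_x\Lag_t(x(t),\lambda(t))=0,\\
&\dot\lambda(t)-(\alpha-1)(t^{q+s}-\gamma qt^{q-1})\nabla_\lambda\Lag_t(x(t)+\theta(t)\dot x(t),\lambda(t))=0,
\end{aligned}\right.
\end{equation}
with $\alpha>1$, $0<q<1$, $\gamma>0$, $s>0$, a positive, differentiable, non-increasing mass $m$, and
\begin{equation}\label{theta}
\theta(t)=\frac{m(t)t^{2q+s}+\gamma t^q-2\gamma qm(t)t^{2q-1}-\gamma\dot m(t)t^{2q}}
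{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})}.
\end{equation}
Their main result \cite[Theorem 3.1]{SGHG} gives strong convergence of the trajectory together with four rates. It is stated in full as Theorem \ref{main} below.

To our knowledge, the proof in \cite{SGHG} is the only one so far. Its energy is centered at the moving saddle point $(x_t,\lambda_t)$ of $\Lag_t$. It therefore needs two lemmas from \cite{BCR}, on the derivatives of $(x_t,\lambda_t)$ and of $\Lag_t(x_t,\lambda_t)$. The motion of the center creates five cross terms, each handled by its own weighted Young inequality. Five coefficients are then checked term by term, and the resulting inequality is integrated by parts in two parameter ranges. Ma et al.\ \cite{MLX} also use a moving center, for a system with implicit Hessian damping. For other systems, Li and Xiao \cite{LX} and Li et al.\ \cite{LHX} avoid the path by centering the energy at the minimal norm solution. Their approach does not estimate the distance to $(x_t,\lambda_t)$, which is part of the theorem considered here.

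This paper makes three contributions.
\begin{enumerate}
\item[(i)] We prove \cite[Theorem 3.1]{SGHG} without differentiating the path. On the whole interval before a given time $T$, the center is held at $(x_T,\lambda_T)$. The two differentiation lemmas and the five cross terms disappear. One error term remains, and it is linear in the distance to the center.
\item[(ii)] We express the decay of the energy through a single time scale $\tau(t)=o(t)$, on which the coefficients are almost constant. An explicit majorant then replaces the expansions, the integration by parts and the case distinction.
\item[(iii)] The proof gives more than the theorem asks for. The bound on the distance to $(x_t,\lambda_t)$ improves by a power of $t$, and the two-sided bound on $m$ assumed in \cite{SGHG} is not needed for strong convergence.
\end{enumerate}

Several ingredients come from earlier work. Apart from its center, our energy is that of \cite{SGHG}. Merging the velocity and the gradient into one variable is standard for Hessian-driven damping \cite{AABR}. Comparison with a regularized solution that is held fixed for a while goes back at least to Bruck's iteration for monotone operators \cite{Bruck}, and is akin to the frozen-time analysis of slowly varying systems \cite{Desoer}. Majorants for scalar differential inequalities are a familiar tool in continuous regularization \cite{ARS}. What we add is the use of a center frozen at the final time for system \eqref{dyn}, with a majorant that yields the rates.

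Section 2 proves two standard facts about $(x_t,\lambda_t)$. Section 3 contains the energy estimate and the convergence theorems, and Section 4 concludes.

\section{Preliminaries}

On $\X\times\Y$, consider the continuous monotone map
\[
M(x,\lambda)=\big(\nabla f(x)+A^\top\lambda,\ b-Ax\big).
\]
Its zeros form the closed convex set $\Omega$ of saddle points of $\Lag$. As in \cite{SGHG}, this set is taken to be nonempty. We write
\[
z^*=(x^*,\lambda^*)=\operatorname{Proj}_\Omega0,\qquad R=\|z^*\|.
\]
By Minty's theorem \cite{Minty}, the sum of a continuous monotone map on a Hilbert space and a positive multiple of the identity is bijective. So $\Lag_t$ has exactly one saddle point $z_t=(x_t,\lambda_t)$, determined by
\begin{equation}\label{kkt}
M(z_t)=-\eps(t)z_t .
\end{equation}

\begin{lemma}\label{path}
We have $\|z_t\|\le R$ for all $t\ge t_0$, and $z_t\to z^*$ strongly as $t\to+\infty$.
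\end{lemma}

\begin{proof}
Let $M(z)=-az$ and $M(z')=-a'z'$ with $a>a'\ge0$. Monotonicity gives
\[
0\ge2\ip{az-a'z'}{z-z'}=(a+a')\|z-z'\|^2+(a-a')\big(\|z\|^2-\|z'\|^2\big),
\]
so $\|z-z'\|^2\le\|z'\|^2-\|z\|^2$. The choice $(z,z')=(z_t,z^*)$ gives $\|z_t\|\le R$. The choice $(z,z')=(z_t,z_T)$ with $T>t$ shows that $\|z_t\|$ is non-decreasing, hence convergent, and then that $z_t$ is Cauchy as $t\to+\infty$. By \eqref{kkt}, the limit is a zero of $M$ of norm at most $R$, so it is $z^*$.
\end{proof}

\begin{lemma}\label{residual}
For all $x\in\X$ and $t\ge t_0$,
\begin{gather*}
\|Ax-b\|\le\|A\|\,\|x-x_t\|+R\eps(t),\qquad
f(x)-f(x^*)\le\|\nabla f(x)\|\,\|x-x_t\|+\tfrac12R^2\eps(t),\\
0\le\Lag(x,\lambda^*)-\Lag(x^*,\lambda^*)\le f(x)-f(x^*)+R\|Ax-b\|.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $Ax_t-b=\eps(t)\lambda_t$. For the second, combine $f(x)-f(x_t)\le\ip{\nabla f(x)}{x-x_t}$ with
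\[
f(x_t)\le\Lag_t(x_t,0)\le\Lag_t(x_t,\lambda_t)\le\Lag_t(x^*,\lambda_t)\le f(x^*)+\tfrac12R^2\eps(t).
\]
Finally, the gap equals $f(x)-f(x^*)+\ip{\lambda^*}{Ax-b}$, and it is nonnegative because $z^*\in\Omega$.
\end{proof}

We call a real function $\varphi$ \emph{moderate} if it is positive and differentiable for large $t$ and $\dot\varphi=\Oh(\varphi/t)$. Positive multiples of powers of $t$ are moderate, and so are sums, products and quotients of moderate functions.

\section{Strong convergence to the minimal norm solution}

The hypotheses on the mass in \cite{SGHG} are the following.

\begin{assumption}\label{size}
For some $k_1>0$ and all large $t$, $\ \gamma t^{-q-s}\le m(t)\le k_1t^{-q}$.
\end{assumption}

\begin{assumption}\label{regular}
For some $k_2>0$ and all large $t$, $\ t|\dot m(t)|\le k_2m(t)$ and $t^2|\ddot m(t)|\le k_2m(t)$.
\end{assumption}

Until Theorem \ref{main} we use only Assumption \ref{regular} and the condition $0<p<1+q+s$. Let $z(t)=(x(t),\lambda(t))$ be a global solution of \eqref{dyn}, and put $g(t)=\nabla_x\Lag_t(x(t),\lambda(t))$. The solution may be classical, or it may satisfy \eqref{dyn} almost everywhere with $x$, $\dot x$, $\lambda$, $g$ locally absolutely continuous. We usually omit the argument $t$. Set
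\[
\kappa=\alpha-1,\qquad \mu=t^qm,\qquad \sigma=1-\dot\mu,\qquad
\beta=t^{q+s}-\gamma qt^{q-1},\qquad y=\mu\dot x+\gamma t^qg .
\]
After its first equation is multiplied by $t^q$, system \eqref{dyn} reads
\begin{equation}\label{first}
\kappa\dot x+\dot y=-\sigma\dot x-\beta g,\qquad
\dot\lambda=\kappa\beta\big(A(x+\theta\dot x)-b-\eps\lambda\big).
\end{equation}
In particular $x$, $y$ and $\lambda$ are of class $C^1$ for large $t$. Definition \eqref{theta} becomes
\begin{equation}\label{w}
w:=\kappa\beta\theta=\mu\beta+\gamma t^q\sigma .
\end{equation}

The energy will decay on the time scale
\begin{equation}\label{tau}
\tau=\frac{8\alpha^2}{\kappa}\Big(\theta+\frac1{\beta\eps}\Big).
\end{equation}
Since $m$ is bounded, Assumption \ref{regular} gives $\dot\mu=\Oh(t^{q-1})$ and $\dot\sigma=-\ddot\mu=\Oh(t^{q-2})$. Thus $\sigma\to1$. Also $\beta\eps\sim ct^{q+s-p}$, so $\dot\sigma=o(\beta\eps)$. The functions $\mu,\sigma,\beta,\eps,|\dot\eps|$ are moderate, and hence so are $w,\theta,\tau$. Moreover,
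\begin{equation}\label{orders}
\theta=\Oh(t^qm+t^{-s}),\qquad \tau=\Oh(t^q+t^{p-q-s})=o(t).
\end{equation}
It follows that $\tau\dot\varphi/\varphi\to0$ for every moderate $\varphi$. We may therefore fix $t_1\ge t_0$ such that, on $[t_1,+\infty)$,
\begin{equation}\label{t1}
\beta>0,\qquad \tfrac12\le\sigma\le2,\qquad |\dot\sigma|\le\tfrac14\beta\eps,\qquad
|\dot\varphi|\le\frac{\varphi}{12\tau}\quad\text{for }\varphi\in\Big\{w,\ \tau|\dot\eps|,\ \frac{\tau\beta}{\eps}\Big\}.
\end{equation}

Now fix $T>t_1$. For $t\in[t_1,T]$, put
\[
u=x(t)-x_T,\qquad v=\lambda(t)-\lambda_T,\qquad \delta=\eps(t)-\eps(T)\ge0,\qquad
D=\Lag_t(x(t),\lambda_T)-\Lag_t(x_T,\lambda_T),
\]
and define the energy with frozen center $z_T$ by
\begin{equation}\label{energy}
\E_T(t)=wD+\frac12\|\kappa u+y\|^2+\frac{\kappa\sigma}2\|u\|^2+\frac12\|v\|^2 .
\end{equation}
The quantities $D$ and $\E_T$ may be negative when $t<T$. We will need them to be nonnegative only at $t=T$.

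\begin{proposition}\label{decay}
Let Assumption \ref{regular} hold and let $0<p<1+q+s$. For every $T>t_1$, we have on $[t_1,T]$
\[
\dot\E_T+\frac{\E_T}{\tau}\le4\kappa R^2\,\frac{\beta\psi^2}{\eps},
\qquad\text{where }\psi=\delta+4\tau|\dot\eps| .
\]
\end{proposition}

\begin{proof}
By \eqref{kkt} at time $T$,
\begin{equation}\label{defect}
\nabla_x\Lag_t(x_T,\lambda_T)=\delta x_T,\qquad Ax_T-b-\eps\lambda_T=-\delta\lambda_T .
\end{equation}
Let
\[
G=\nabla_x\Lag_t(x,\lambda_T)=g-A^\top v,\qquad S=\mu\sigma\|\dot x\|^2+\gamma t^q\beta\|g\|^2 .
\]
By \eqref{w}, $\ip{y}{\sigma\dot x+\beta g}=S+\kappa\beta\ip{g}{\theta\dot x}$. Since $\dot u=\dot x$ and $\dot v=\dot\lambda$, equations \eqref{first} and \eqref{defect} give
\begin{align*}
\frac{d}{dt}(wD)&=\dot wD+\kappa\beta\ip{G}{\theta\dot x}+\frac{w\dot\eps}{2}\big(\|x\|^2-\|x_T\|^2\big),\\
\frac{d}{dt}\Big(\frac12\|\kappa u+y\|^2+\frac{\kappa\sigma}2\|u\|^2\Big)
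&=-S-\kappa\beta\ip{g}{u+\theta\dot x}+\frac{\kappa\dot\sigma}2\|u\|^2,\\
\frac{d}{dt}\Big(\frac12\|v\|^2\Big)
&=\kappa\beta\ip{A^\top v}{u+\theta\dot x}-\kappa\beta\big(\eps\|v\|^2+\delta\ip{\lambda_T}{v}\big).
\end{align*}
The inner products with $\theta\dot x$ cancel in the sum, leaving
\begin{equation}\label{identity}
\dot\E_T=\dot wD-S+\frac{\kappa\dot\sigma}2\|u\|^2+\frac{w\dot\eps}{2}\big(\|x\|^2-\|x_T\|^2\big)
-\kappa\beta\big(\ip{G}{u}+\eps\|v\|^2+\delta\ip{\lambda_T}{v}\big).
\end{equation}

Write $\rho=\|(u,v)\|$. The $\eps$-strong convexity of $\Lag_t(\cdot,\lambda_T)$, together with \eqref{defect} and $\|z_T\|\le R$, yields
\begin{equation}\label{convex}
\ip{G}{u}\ge D+\frac\eps2\|u\|^2,\qquad D\ge\delta\ip{x_T}{u}\ge-\delta R\rho .
\end{equation}
We also have $\dot\eps<0$ and $\|x\|^2-\|x_T\|^2\ge2\ip{x_T}{u}\ge-2R\rho$. With $|\dot\sigma|\le\beta\eps/4$, identity \eqref{identity} therefore implies
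\begin{equation}\label{derivative}
\dot\E_T\le-(\kappa\beta-\dot w)D-S-\tfrac38\kappa\beta\eps\rho^2+\kappa\beta\big(\delta+\theta|\dot\eps|\big)R\rho .
\end{equation}

Next, the Cauchy--Schwarz inequality and \eqref{w} give
\[
\|y\|^2\le\Big(\frac\mu\sigma+\frac{\gamma t^q}\beta\Big)S=\frac{\kappa\theta}{\sigma}S\le2\kappa\theta S .
\]
Since $\frac12\|\kappa u+y\|^2\le\kappa^2\|u\|^2+\|y\|^2$ and $\sigma\le2$, we get $\E_T\le wD+2\kappa\theta S+\alpha^2\rho^2$. By \eqref{tau},
\begin{equation}\label{upper}
\frac{\E_T}\tau\le\frac w\tau D+S+\tfrac18\kappa\beta\eps\rho^2 .
\end{equation}

Add \eqref{derivative} and \eqref{upper}. From \eqref{t1} and $\tau\ge2\theta$ we have $0\le\dot w+w/\tau\le2w/\tau\le\kappa\beta$. The coefficient of $D$ in the sum thus lies in $[-\kappa\beta,0]$, so by \eqref{convex} that term is at most $\kappa\beta\delta R\rho$. As $2\delta+\theta|\dot\eps|\le2\psi$, completing the square gives
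\[
\dot\E_T+\frac{\E_T}\tau\le\kappa\beta\Big(2R\psi\rho-\frac\eps4\rho^2\Big)\le4\kappa R^2\,\frac{\beta\psi^2}\eps .\qedhere
\]
\end{proof}

The proposition suggests that $\E_T$ is at most a constant times $\tau\beta\psi^2/\eps$. Verifying this gives the distance from the trajectory to the path.

\begin{theorem}\label{tracking}
Let Assumption \ref{regular} hold and let $0<p<1+q+s$. Every global solution of \eqref{dyn} satisfies, as $t\to+\infty$,
\begin{equation}\label{rate}
\|(x(t)-x_t,\lambda(t)-\lambda_t)\|^2=\Oh\big(\theta(t)^3\,t^{q+s-p-2}+t^{2(p-q-s-1)}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi_T=\tau\beta\psi^2/\eps$ on $[t_1,T]$. By \eqref{t1} and $\psi\ge4\tau|\dot\eps|$,
\[
\dot\psi=-|\dot\eps|+4\frac{d}{dt}\big(\tau|\dot\eps|\big)\ge-\frac43|\dot\eps|\ge-\frac{\psi}{3\tau},
\qquad\text{so}\qquad
\frac{\dot\Phi_T}{\Phi_T}\ge-\frac1{12\tau}-\frac2{3\tau}=-\frac3{4\tau}.
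\]
Together with Proposition \ref{decay}, this shows that for every constant $N\ge16\kappa R^2$,
\begin{equation}\label{compare}
\frac{d}{dt}(\E_T-N\Phi_T)+\frac{\E_T-N\Phi_T}{\tau}\le\Big(4\kappa R^2-\frac N4\Big)\frac{\Phi_T}\tau\le0 .
\end{equation}
The initial value $\E_T(t_1)$ is bounded above uniformly in $T$, because $\|z_T\|\le R$ and $D\le\ip{G}{u}$. The value $\Phi_T(t_1)$ has a positive lower bound independent of $T$, because $\psi\ge4\tau|\dot\eps|$. So one constant $N\ge16\kappa R^2$ satisfies $\E_T(t_1)\le N\Phi_T(t_1)$ for all $T>t_1$. By \eqref{compare}, the function $(\E_T-N\Phi_T)\exp\big(\int_{t_1}^t1/\tau\big)$ is non-increasing, and hence $\E_T(T)\le N\Phi_T(T)$.

At $t=T$ we have $\delta=0$. Thus $\psi=4p\tau\eps/T$, and $D\ge0$ by \eqref{convex}. Therefore
\[
\min\Big\{\frac\kappa4,\frac12\Big\}\|z(T)-z_T\|^2\le\E_T(T)\le16p^2N\,\frac{\beta(T)\eps(T)\tau(T)^3}{T^2}.
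\]
Since $\beta\eps\tau^3=\Oh\big(\beta\eps\theta^3+(\beta\eps)^{-2}\big)$ and $\beta\eps\sim ct^{q+s-p}$, this is \eqref{rate}.
\end{proof}

The theorem of Sun et al.\ now follows by comparing exponents.

\begin{theorem}[{\cite[Theorem 3.1]{SGHG}}]\label{main}
Let Assumptions \ref{size} and \ref{regular} hold, and let
\[
0<p<1-q,\qquad 4q+s+p-2<0,\qquad 3q+s-p-1<0 .
\]
Put $r=\max\{q,p-q-s\}$ and
\[
\nu=\begin{cases}
3q+s+p-2+r,&\text{if }\frac{1-q}2\le p<1-q,\\[2pt]
2q+s-p-1+r,&\text{if }0<p<\frac{1-q}2 .
\end{cases}
\]
Then every global solution $(x,\lambda)$ of \eqref{dyn} has the following properties as $t\to+\infty$.
\begin{enumerate}
\item[\textup{(i)}] $(x(t),\lambda(t))\to(x^*,\lambda^*)=\operatorname{Proj}_\Omega0$ strongly.
\item[\textup{(ii)}] $\|(x(t)-x_t,\lambda(t)-\lambda_t)\|^2=\Oh\big(m(t)t^\nu\big)$.
\item[\textup{(iii)}] Each of $\Lag(x(t),\lambda^*)-\Lag(x^*,\lambda^*)$, $\ |f(x(t))-f(x^*)|$ and $\|Ax(t)-b\|$ is
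\[
\Oh\Big(\sqrt{m(t)}\,t^{\nu/2}+\frac1{t^p}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption \ref{size} and \eqref{orders} give $\theta=\Oh(t^qm)$ and $\theta=\Oh(1)$. Since $q+s-p<1$ and $p<1$, the right-hand side of \eqref{rate} tends to zero. With Lemma \ref{path}, this proves (i).

Using $\theta^3=\Oh(t^qm)$, $t^{-q-s}\le m/\gamma$ and $p-q-s\le r$ in \eqref{rate}, we obtain
\begin{equation}\label{better}
\|z(t)-z_t\|^2=\Oh\big(m(t)t^{2q+s-p-2}+m(t)t^{p-2+r}\big).
\end{equation}
In both ranges of $p$ we have $\nu=r+\max\{2q+s-p-1,\ 3q+s+p-2\}$. Both exponents in \eqref{better} are therefore smaller than $\nu$, which proves (ii).

By (i) and continuity, $\nabla f(x(t))$ is bounded. Lemma \ref{residual}, whose last line also gives $f(x)-f(x^*)\ge-R\|Ax-b\|$, then shows that the three quantities in (iii) are $\Oh(\|x(t)-x_t\|+t^{-p})$. So (iii) follows from (ii).
\end{proof}

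\begin{remark}
The argument strengthens the theorem in two ways.
\begin{enumerate}
\item[(i)] Estimate \eqref{better} shows that $\nu$ can be replaced by $\nu-\min\{1+r,\,3q+s\}$ in all four rates. The hypothesis $4q+s+p-2<0$ was not used.
\item[(ii)] Without Assumption \ref{size}, we still have $\theta=\Oh(t^q)$ by \eqref{orders}. Under Assumption \ref{regular} alone, Theorem \ref{tracking} and Lemma \ref{path} therefore give strong convergence to $(x^*,\lambda^*)$ whenever
\[
\max\{0,\,4q+s-2\}<p<1+q+s .
\]
This range contains that of Theorem \ref{main}. The statement also covers a constant mass, which Assumption \ref{size} excludes.
\end{enumerate}
\end{remark}

\section{Conclusion}

With the center of the energy frozen at the final time, the convergence theorem of \cite{SGHG} follows from the identity \eqref{identity} and the scalar comparison \eqref{compare}. The energy estimate uses only two facts about the regularized saddle points: the equation that defines them, and their boundedness. It would be natural to try the same device on discretizations of \eqref{dyn} and on systems with implicit Hessian damping such as that of \cite{MLX}. We have not examined whether the rate \eqref{rate} is optimal.

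\begin{thebibliography}{99}

\bibitem{ARS}
Airapetyan, R., Ramm, A.G., Smirnova, A.: Continuous regularization of nonlinear ill-posed problems. arXiv:math-ph/9911041 (1999)

\bibitem{AABR}
Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics. J. Math. Pures Appl. 81, 747--779 (2002)

\bibitem{BCR}
Battahi, F., Chbani, Z., Riahi, H.: On the simultaneous convergence of values and trajectories of continuous inertial dynamics with Tikhonov regularization to solve convex minimization with affine constraints (2025)

\bibitem{Bruck}
Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. 48, 114--126 (1974)

\bibitem{CAFO}
Castera, C., Attouch, H., Fadili, J., Ochs, P.: Continuous Newton-like methods featuring inertia and variable mass. SIAM J. Optim. 34, 251--277 (2024)

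\bibitem{Desoer}
Desoer, C.A.: Slowly varying system $\dot x=A(t)x$. IEEE Trans. Automat. Control 14, 780--781 (1969)

\bibitem{LHX}
Li, H.L., He, X., Xiao, Y.B.: Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026)

\bibitem{LX}
Li, H.L., Xiao, Y.B.: Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026)

\bibitem{MLX}
Ma, Y.X., Li, H.L., Xiao, Y.B.: Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping. arXiv:2611.01538 (2026)

\bibitem{Minty}
Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346 (1962)

\bibitem{SGHG}
Sun, X., Guo, F., He, L., Guo, X.: Primal-dual dynamics featuring Hessian-driven damping and variable mass for convex optimization problems. arXiv:2603.29124 (2026)

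\bibitem{ZHF}
Zhu, T.T., Hu, R., Fang, Y.P.: Strong asymptotic convergence of a slowly damped inertial primal-dual dynamical system controlled by a Tikhonov regularization term. arXiv:2406.08836 (2024)

\end{thebibliography}

\end{document}
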